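# Approximation of Orbits of Nearly Nonexpansive Mappings by Orbits of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a bounded orbit of a nearly nonexpansive mapping in a real Hilbert space can be followed in norm by an orbit of a nonexpansive mapping, possibly acting on a larger Hilbert space. In general it cannot. We construct an asymptotically nonexpansive, uniformly asymptotically regular self-mapping of the unit ball of $\ell_2$ with an orbit that stays near the unit sphere and is orthogonal in Cesàro mean to every bounded nonexpansive orbit. Nevertheless, every bounded asymptotically regular orbit can be followed, to any accuracy, at any fixed number of sufficiently late times, however far apart they are. If the additive constants are $O(n^{-p})$ and the steps are $O(n^{-\gamma})$, where $p>0$ and $\gamma(1+p)>1$, then the whole bounded orbit is asymptotic to a nonexpansive orbit. For the class of mappings with polynomially decaying constants, the critical step exponent is exactly $\gamma=1$.

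## 1. Introduction

Let $H$ be a real Hilbert space and $\emptyset\ne C\subset H$. We say that $T:C\to C$ is

(1) *nonexpansive* if it is $1$-Lipschitzian;

(2) *asymptotically nonexpansive* [1] if $T^n$ is $k_n$-Lipschitzian, where $1\le k_n\to1$;

(3) *nearly nonexpansive* [2] with respect to a sequence $0\le a_n\to0$ if
$$\|T^nx-T^ny\|\le\|x-y\|+a_n\quad\forall x,y\in C,\ n\in\mathbb N;\tag{1.1}$$

(4) *asymptotically regular* at $x$ if $\|T^{n+1}x-T^nx\|\to0$.

On a bounded set, (1) implies (2) and (2) implies (3). The theorems of Opial [3] and Baillon [4] on nonexpansive orbits were extended to the second class by Bose [5] and by Hirano and Takahashi [6].

**Theorem 1.1** (see [5, 6]). *Let $C\subset H$ be bounded, closed and convex, let $T:C\to C$ be asymptotically nonexpansive, and let $x\in C$. The Cesàro means of $\{T^nx\}$ converge weakly to a fixed point. If $T$ is asymptotically regular at $x$, then so does $\{T^nx\}$.*

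In [7], Djafari Rouhani obtained results of this kind for almost nonexpansive sequences, with no convex domain. Later, Sahu, Kang and Sagar [8] extended a strong convergence theorem for variational inequalities to sequences of nearly nonexpansive mappings.

These extensions are proved by adapting the nonexpansive arguments, and their conclusions are unchanged. This raises the question of whether the wider class has any new long-term behaviour. For many perturbed evolutions it does not, because their trajectories are *almost-orbits* of nonexpansive ones in the sense of Miyadera and Kobayasi [9]. For a nonexpansive mapping $S$, this means that
$$\lim_{n\to\infty}\sup_{m\ge0}\|x_{n+m}-S^mx_n\|=0.\tag{1.2}$$

In this paper, we ask whether bounded orbits of nearly nonexpansive mappings can likewise be followed in norm by nonexpansive orbits. We know of no earlier answer. We prove three results.

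- They cannot, even for uniformly asymptotically regular, asymptotically nonexpansive mappings of a ball (Theorem 3.1).
- Under asymptotic regularity, they can be followed at any fixed number of sufficiently late times. No rate for $\{a_n\}$ is needed (Theorem 3.2).
- Under a joint rate condition on $\{a_n\}$ and the steps, they can be followed forever (Theorem 3.3).

Throughout, the nonexpansive mapping may act on a larger Hilbert space. The two positive results require neither continuity of $T$ nor convexity of $C$. Section 5 shows that asymptotic regularity cannot be omitted from them.

## 2. Preliminaries

All Hilbert spaces are real, and $\otimes$ denotes the Hilbert tensor product. We write $P_Z$ for the metric projection onto a closed convex set $Z$, and $A\asymp B$ when $A=O(B)$ and $B=O(A)$. As in [8], the deviation of two mappings on a set $B$ is
$$\mathfrak D_B(T_1,T_2)=\sup_{x\in B}\|T_1x-T_2x\|.$$

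A mapping $G$ is *firmly nonexpansive* if
$$\langle Gx-Gy,(x-Gx)-(y-Gy)\rangle\ge0$$
for all $x,y$ in its domain or, equivalently, if $2G-I$ is nonexpansive. If also $G0=0$, then $\|x-Gx\|^2\le\|x\|^2-\|Gx\|^2$. Metric projections are firmly nonexpansive.

**Lemma 2.1** (Kirszbraun [10]). *A nonexpansive mapping from a subset of one Hilbert space into another Hilbert space has a nonexpansive extension to the whole first space.*

The next lemma is a standard use of Banach limits.

**Lemma 2.2.** *For each bounded sequence $\{y_j\}$ in $H$ there is $z\in H$ with the following properties:*

(a) *$\|u-z\|\le\sup_j\|u-y_j\|$ for all $u\in H$;*

(b) *if $\|u'-y_{j+k}\|^2\le\|u-y_j\|^2+a$ for some $k\ge0$ and all large $j$, then $\|u'-z\|^2\le\|u-z\|^2+a$.*

*Proof.* Let LIM be a Banach limit, and define $z$ by $\langle z,u\rangle=\mathrm{LIM}\langle y_j,u\rangle$. Then
$$\mathrm{LIM}\|u-y_j\|^2=\|u-z\|^2+\mathrm{LIM}\|y_j-z\|^2 .$$
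Both assertions follow, the second by shift invariance. □

**Lemma 2.3.** *Let $Y_n$, $n\ge0$, map a set $C_0$ into a Hilbert space $K_0$. Suppose that $\omega_n\ge0$, $\sum\omega_n<\infty$ and*
$$\|Y_{i+1}x-Y_{j+1}y\|^2\le\|Y_ix-Y_jy\|^2+\omega_i+\omega_j\tag{2.1}$$
*for all $x,y\in C_0$ and $i,j\ge0$. Then there are a Hilbert space $K\supset K_0$, a nonexpansive $S:K\to K$ and a mapping $J:C_0\to K$ such that*
$$\|S^nJx-Y_nx\|^2=\sum_{i\ge n}\omega_i\quad\forall x\in C_0,\ n\ge0 .$$

*Proof.* Adjoin to $K_0$ an orthonormal family $\{e_{x,n}\}$ orthogonal to $K_0$, and put
$$\widehat Y_nx=Y_nx+\Big(\sum_{i\ge n}\omega_i\Big)^{1/2}e_{x,n}.$$
By (2.1), $\|\widehat Y_{i+1}x-\widehat Y_{j+1}y\|\le\|\widehat Y_ix-\widehat Y_jy\|$. Hence $\widehat Y_nx\mapsto\widehat Y_{n+1}x$ is well defined and nonexpansive. Extend it by Lemma 2.1 and take $J=\widehat Y_0$. □

## 3. Main Results

**Theorem 3.1.** *Let $B$ be the closed unit ball of a separable infinite-dimensional Hilbert space $H$. Let $0<\gamma<1$, $q>0$ and $0<\varepsilon<1$. There are $T:B\to B$ with $T0=0$, a point $x\in B$ and a number $p>0$ such that:*

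(a) *$T$ is asymptotically nonexpansive with $k_n\le1+\varepsilon$ and $k_n=1+O((\log n)^{-2})$, and it is nearly nonexpansive with $a_n=O(n^{-p})$;*

(b) *$\mathfrak D_B(T^{n+1},T^n)=O(n^{-1/2})$;*

(c) *$\|T^nx\|\ge1-\varepsilon$ for all $n$, and $\|T^{n+1}x-T^nx\|=O(n^{-\gamma})$;*

(d) *if $\{y_n\}$ is a bounded sequence in a Hilbert space $K\supset H$ satisfying, for some $M$ and $n_0$,*
$$\|y_{i+n}-y_{j+n}\|\le\|y_i-y_j\|+Mn^{-q}\quad\forall i,j\ge n_0,\ n\ge1,\tag{3.1}$$
*then*
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N|\langle T^nx,y_n\rangle|=0.\tag{3.2}$$

*In particular, (3.2) holds for every bounded orbit of every nonexpansive mapping in $K$.*

The idea is to bend a nonexpansive orbit so that it visits many nearly orthogonal vectors in spaces of small dimension. Its mutual distances hardly change, but the resulting small fluctuations cannot be reproduced by a sequence satisfying (3.1).

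Step 1 below is a variant of the examples of Genel and Lindenstrauss [11] and of Bauschke and Tung [12], and we claim no novelty for it. The use of logarithmic spirals to build almost isometries, as in Step 4, goes back to John [13] and Matoušková [14].

*Proof.* We may assume that $\gamma>1/2$. Fix an integer $\nu\ge7$ with $(\nu-1)q\ge1$.

**Step 1** (a nonexpansive model). In $L^2(\mathbb R)$, let
$$\xi_t(s)=(4/\pi)^{1/4}e^{-2(s-t)^2},\qquad\text{so that}\qquad\langle\xi_t,\xi_{t'}\rangle=e^{-(t-t')^2}.$$
Let $Z$ be the closed convex hull of $\{0\}\cup\{\xi_t:t\ge0\}$. Put $E=L^2[0,1)$. For $c\in Z$ and $m\in\mathbb Z$, write $c_m=c(m+\cdot)\in E$. There is a constant $\Lambda$ such that
$$0\le c\le\Lambda,\qquad\|c\|\le1,\qquad\sum_m\|c_m\|\le\Lambda\quad\forall c\in Z,\tag{3.3}$$
because these conditions hold for $0$ and all $\xi_t$, and they define a closed convex set.

Let $h_n=h_0(n+1)^{-\gamma}$, where $0<h_0\le1/3$ is so small that $\exp(-\sum h_n^2)\ge1-\varepsilon^2$. For $n\ge0$, set
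$$t_n=\sum_{i<n}h_i,\qquad r_n=\exp\Big(-\sum_{i<n}h_i^2\Big),\qquad u_n=r_n\xi_{t_n}.$$

We claim that $G(\lambda u_n)=\lambda u_{n+1}$, $\lambda\ge0$, is firmly nonexpansive. With $\tau=t_{j+1}-t_{i+1}$, direct computation gives
$$A_{ij}:=\langle u_{i+1},u_j-u_{j+1}\rangle=r_{i+1}r_{j+1}e^{-\tau^2}(e^{2\tau h_j}-1).$$
Thus $A_{ii}=0$, and it suffices to show that $A_{ij}+A_{ji}\le0$ for $i<j$. For $n\ge1$,
$$h_n^{-1}-h_{n-1}^{-1}\ge h_0^{-1}\gamma(n+1)^{\gamma-1}\ge4h_n .$$
Summing gives $h_j^{-1}-h_i^{-1}\ge4\tau$. So $a=2\tau h_j$ and $a'=2\tau h_i$ satisfy $1/a-1/a'\ge2$, and
$$e^a-1\le\frac a{1-a}\le\frac{a'}{1+a'}\le1-e^{-a'}.$$
This proves the claim.

Apply Lemma 2.1 to $2G-I$ to extend $G$ to a firmly nonexpansive mapping of $L^2(\mathbb R)$, and put $R=P_ZG:Z\to Z$. Then $R$ is nonexpansive, and $R(\lambda u_n)=\lambda u_{n+1}$ for $0\le\lambda\le1$. Also,
$$\|c-Rc\|^2\le2\|c-Gc\|^2+2\|Gc-Rc\|^2\le2(\|c\|^2-\|Rc\|^2).$$
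The steps of an orbit of $R$ are nonincreasing, so
$$\|R^{n+1}c-R^nc\|^2\le\frac2{n+1}\quad\forall c\in Z.\tag{3.4}$$
Finally, $A_{nn}=0$ gives
$$\|u_n-u_{n+1}\|^2=\langle u_n-u_{n+1},u_n\rangle=r_n^2-r_{n+1}^2\le2h_n^2.\tag{3.5}$$

**Step 2** (the early components become small). Put $\beta=(1-\gamma)/8$. We show that, uniformly in $c\in R^nZ$,
$$\max_{0\le m\le n^\beta}\|c_m\|=O(n^{-\beta}).\tag{3.6}$$

Let $0<\lambda\le1$. Monotonicity of $I-R$ at the points $\lambda u_k$ and $c$, together with (3.5), gives
$$\lambda\langle u_k-u_{k+1},c\rangle\le\lambda^2(r_k^2-r_{k+1}^2)+2\|c-Rc\|.$$
Summing over $i\le k<j$ and using (3.4), we obtain
$$\langle u_i,c\rangle\le\langle u_j,c\rangle+\lambda+\frac{3j}{\lambda\sqrt n}.$$

Take $\lambda=n^{-1/8}$, $L=\lceil n^{1/4}\rceil$ and $i\le L$, and average over $L<j\le2L$. These points $t_j$ are $h_{2L}$-separated, so the average of the functions $u_j$ is pointwise $O(L^{\gamma-1})$. Since $\int c\le\Lambda$, we get $\langle u_i,c\rangle=O(n^{-2\beta})$.

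Now $t_L\asymp n^{2\beta}$. Hence, for large $n$ and $0\le m\le n^\beta$, some $i\le L$ has $t_i\in[m,m+1]$. On that interval, $u_i$ is bounded below by a positive constant. As $0\le c\le\Lambda$, it follows that $\|c_m\|^2=O(\langle u_i,c\rangle)$, which proves (3.6).

**Step 3** (nearly orthogonal vectors). For $b\ge1$, let
$$I_b=\{m\in\mathbb Z:b^\nu\le m<(b+1)^\nu\},\qquad d_b=\lceil b^{1/4}\rceil .$$
Let $H'$ have the orthonormal basis $\{e_m:m\in\mathbb Z\}\cup\{g_{b,k}:b\ge1,\ 1\le k\le d_b\}$. With independent uniform signs $\sigma_{m,k}$, define
$$f_m=d_b^{-1/2}\sum_{k=1}^{d_b}\sigma_{m,k}\,g_{b,k},\qquad m\in I_b .$$
For distinct $m,m'\in I_b$, Hoeffding's inequality shows that
$$|\langle f_m,f_{m'}\rangle|\le b^{-1/12}\tag{3.7}$$
fails with probability at most $2\exp(-b^{1/12}/2)$. By the Borel–Cantelli lemma, almost surely (3.7) holds for all such pairs once $b$ is large.

We need one more property of the signs. Fix $l\in\mathbb Z$, and put
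$$m(n)=\lfloor t_n\rfloor+l,\qquad W_b=\{n:m(n)\in I_b\},\qquad\mu=\frac\nu{1-\gamma}.$$
For large $b$, the sets $W_b$ are consecutive intervals of integers. Each is the union of the $|I_b|\asymp b^{\nu-1}$ cells $\{n:m(n)=m\}$, $m\in I_b$, whose lengths are $\asymp b^{\mu-\nu}$. Therefore
$$|W_b|\asymp b^{\mu-1},\qquad N_b:=\min W_b\asymp b^\mu.\tag{3.8}$$
For $k\ne k'$, let $w_n=\sigma_{m(n),k}\sigma_{m(n),k'}$ on $W_b$ and $w_n=0$ elsewhere. Define
$$\alpha_b(k,k')=\frac1{|W_b|^2}\sum_{j\ge0}\Big|\sum_nw_nw_{n+j}\Big|,\qquad X_b=\frac1{d_b}\sum_{k\ne k'}\alpha_b(k,k')^{1/2}.$$

Let $\ell$ be the greatest length of a cell in $W_b$. The values of $w$ on different cells are independent signs. If $j\ge\ell$, then $\sum_nw_nw_{n+j}$ is a combination of products of two distinct such signs. These products are orthonormal, and their coefficients lie in $[0,\ell]$ and have sum at most $|W_b|$. So the second moment is at most $\ell|W_b|$. For $j<\ell$, we use the trivial bound $|W_b|$. Thus
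$$\mathbb E\,\alpha_b(k,k')\le2(\ell/|W_b|)^{1/2}=O(b^{-3}),\qquad\mathbb EX_b=O(b^{-5/4}).$$
These expectations are summable. Hence, almost surely,
$$\lim_{b\to\infty}X_b=0\quad\text{for every }l\in\mathbb Z.\tag{3.9}$$
We fix signs satisfying (3.9), and (3.7) for all large $b$.

**Step 4** (an embedding of $Z$). Identify $H$ with $E\otimes H'$. Put
$$s_b=b^{-1/48},\qquad\eta_b=2\Lambda b^{-1/24},\qquad\kappa_b=\frac{24\pi}{\log b}.$$
Choose $b_0\ge2$ such that, for all $b\ge b_0$, (3.7) holds, $\eta_b\le1/2$ and $(1+4\eta_b)(1+\kappa_b^2)\le(1+\varepsilon)^2$.

For $m\in I_b$ with $b\ge b_0$, let $\widetilde f_m=(1-\eta_b)^{-1/2}f_m$. Let $\theta_m(r)$ equal $\pi/2$ for $r\le s_b^2$, equal $0$ for $r\ge s_b$, and be affine in $\log r$ in between. Its slope in $\log r$ is then $-\kappa_b$. For $m<b_0^\nu$, put $\theta_m\equiv\pi/2$ and $\widetilde f_m=0$. Define
$$\Psi c=\sum_{m\in\mathbb Z}c_m\otimes\big(\cos\theta_m(\|c_m\|)\,\widetilde f_m+\sin\theta_m(\|c_m\|)\,e_m\big).\tag{3.10}$$
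The $m$th term has norm at most $\sqrt2\|c_m\|$, so the series converges by (3.3).

For $b\ge b_0$, let $Z_b$ consist of those $c\in Z$ with $\theta_m(\|c_m\|)=\pi/2$ for all $m<b^\nu$. Note that $Z_{b_0}=Z$. We claim that, for $c,c'\in Z_b$,
$$\|c-c'\|^2\le\|\Psi c-\Psi c'\|^2\le(1+4\eta_b)\big(\|c-c'\|^2+\min\{\kappa_b^2\|c-c'\|^2,\,4\Lambda s_b\}\big).\tag{3.11}$$

For a given $m$, write $r=\|c_m\|$, $r'=\|c'_m\|$, $\theta=\theta_m(r)$, $\theta'=\theta_m(r')$, and
$$U_m=c_m\cos\theta-c_m'\cos\theta',\qquad V_m=c_m\sin\theta-c'_m\sin\theta'.$$
Then
$$\|U_m\|^2+\|V_m\|^2=\|c_m-c_m'\|^2+\Delta_m,\qquad\Delta_m=2(1-\cos(\theta-\theta'))\langle c_m,c_m'\rangle .$$
We have $\Delta_m\ge0$ because $c,c'\ge0$. For $m<b^\nu$, both $U_m$ and $\Delta_m$ vanish. For the other $m$, the inequality $\sqrt{rr'}\,|\log(r/r')|\le|r-r'|$ for $r,r'>0$ yields
$$\Delta_m\le(\theta-\theta')^2rr'\le\kappa_b^2\|c_m-c_m'\|^2 .$$
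Moreover, $\Delta_m=0$ unless $\min\{r,r'\}<s_b$. Hence $\Delta_m\le2s_b(r+r')$, and $\sum_m\Delta_m\le4\Lambda s_b$.

In a block $I_a$ with $a\ge b$, at most $2\Lambda s_a^{-2}$ of the vectors $U_m$ are nonzero, by (3.3). By (3.7) and the Cauchy–Schwarz inequality,
$$\Big|\,\Big\|\sum_{m\in I_a}U_m\otimes f_m\Big\|^2-\sum_{m\in I_a}\|U_m\|^2\Big|\le\eta_a\sum_{m\in I_a}\|U_m\|^2 .$$
So $\|\sum_{I_a}U_m\otimes\widetilde f_m\|^2$ lies between $\sum_{I_a}\|U_m\|^2$ and $1+4\eta_a$ times that sum. Different blocks are orthogonal to each other and to all the vectors $V_m\otimes e_m$. Adding the estimates proves (3.11).

**Step 5** (properties (a)–(c)). By (3.11), $\Psi$ is injective and $(1+\varepsilon)$-Lipschitzian, and $\Psi^{-1}$ is nonexpansive on $\Psi(Z)$. Also, $\Psi0=0$. Lemma 2.1, followed by $P_Z$, gives a nonexpansive $\Phi:H\to Z$ with $\Phi\Psi=I$. Define $T:B\to B$ by
$$Ty=(1+\varepsilon)^{-1}\Psi R\,\Phi((1+\varepsilon)y).$$
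Then $T0=0$ and
$$T^ny=(1+\varepsilon)^{-1}\Psi R^n\Phi((1+\varepsilon)y)\quad\forall n\ge1 .$$

Let $b=\lfloor n^{\beta/\nu}\rfloor$. For large $n$, the left side of (3.6) is at most $s_b^2$, so $R^nZ\subset Z_b$. Thus (3.11) gives (a), with $p=\beta/(96\nu)$. Property (b) follows from (3.4).

For $x=(1+\varepsilon)^{-1}\Psi u_0$, we have $T^nx=(1+\varepsilon)^{-1}\Psi u_n$. Since $\|\Psi u_n\|\ge r_n\ge1-\varepsilon^2$, property (c) follows with the help of (3.5).

**Step 6** (the main estimate). Let $\{y_n\}$ be as in (d). Fix $l\in\mathbb Z$ and $\zeta\in E$, and use the notation of Step 3. We show that
$$\lim_{N\to\infty}\frac1N\sum_{n\le N}\langle\zeta\otimes f_{m(n)},y_n\rangle^2=0,\tag{3.12}$$
where the finitely many terms with $m(n)<1$ are omitted.

Since $\zeta\otimes f_m\to0$ weakly, we may subtract from $y_n$ the point $z$ of Lemma 2.2. After scaling, we may also assume that $\|y_n\|\le1$ and $\|\zeta\|=1$. By (3.1) and Lemma 2.2, each of the three functions
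$$\psi(n)=\|y_n\|^2,\qquad\psi(n)=\|y_{n+j}\|^2,\qquad\psi(n)=\|y_n-y_{n+j}\|^2$$
takes values in $[0,4]$ and satisfies $\psi(n+i)\le\psi(n)+M'i^{-q}$ for $n\ge n_0$, with $M'$ independent of $j$.

Compare the values of $\psi$ on $W_b$ with its values at $N_{b-1}$ and $N_{b+2}$. By (3.8) and $(\mu-1)q\ge1$, its oscillation on $W_b$ satisfies
$$\operatorname{osc}_{W_b}\psi\le\psi(N_{b-1})-\psi(N_{b+2})+O(1/b).$$
Put $\phi_j(n)=\langle y_n,y_{n+j}\rangle$. Telescoping and polarization give $\sum_{L\le b<2L}\operatorname{osc}_{W_b}\phi_j=O(1)$, uniformly in $j$ and in large $L$. The lengths $|W_b|$ are comparable in this range, so
$$\sum_{L\le b<2L}\rho_b=O(1),\qquad\text{where}\quad\rho_b=\frac1{|W_b|}\sum_{0\le j<|W_b|}\operatorname{osc}_{W_b}\phi_j.\tag{3.13}$$

For $n\in W_b$, let $p_{n,k}=\langle\zeta\otimes g_{b,k},y_n\rangle$. For $k\ne k'$ and the corresponding signs $w_n$,
$$\begin{aligned}
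\Big|\sum_nw_np_{n,k}p_{n,k'}\Big|^2&\le\Big\|\sum_nw_n\,y_n\otimes y_n\Big\|^2\\
&\le2\sum_{0\le j<|W_b|}\Big|\sum_nw_nw_{n+j}\phi_j(n)^2\Big|\\
&\le|W_b|^2\big(2\alpha_b(k,k')+4\rho_b\big).
\end{aligned}$$
In the last line we replaced $\phi_j(n)^2$ by $\phi_j(N_b)^2$, at a cost of at most $2\operatorname{osc}_{W_b}\phi_j$ per term.

By Bessel's inequality, $\sum_kp_{n,k}^2\le1$. Expanding the square therefore gives
$$\frac1{|W_b|}\sum_{n\in W_b}\langle\zeta\otimes f_{m(n)},y_n\rangle^2\le\frac1{d_b}+\sqrt2X_b+2d_b\sqrt{\rho_b}.$$
The first two terms tend to zero, the second by (3.9). By (3.13), the average of the third over $L\le b<2L$ is $O(L^{1/4}L^{-1/2})$. Hence the sum of $\langle\zeta\otimes f_{m(n)},y_n\rangle^2$ over $N_L\le n<N_{2L}$ is $o(L^\mu)$. Summing over dyadic $L$ and using (3.8), we obtain (3.12).

**Step 7** (property (d)). Consider the series (3.10) for $\Psi u_n$. The terms with $|m-\lfloor t_n\rfloor|>L$ have total norm tending to zero as $L\to\infty$, uniformly in $n$. So it suffices to treat the single term $m=\lfloor t_n\rfloor+l$ for each fixed $l$.

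If $m\in I_b$ and $b\ge b_0$, the sine part of this term has norm at most $s_b$, which tends to zero. The cosine part is $\zeta_n\otimes f_{m(n)}$, where $\zeta_n$ belongs to the compact set
$$\{\lambda\xi_\tau|_{[0,1)}:0\le\lambda\le\sqrt2,\ |\tau|\le|l|+1\}.$$
Applying (3.12) to the members of arbitrarily fine finite nets of this set, we get (3.2). □

We turn to positive results. In the next two theorems, $T:C\to C$ is nearly nonexpansive with respect to $\{a_n\}$, and $C_0\subset C$ is a nonempty set of initial points, possibly a singleton. We assume that $\mathcal O=\bigcup_{n\ge0}T^nC_0$ has finite diameter $D$, and we put
$$v_n=\sup\{\|T^{i+1}x-T^ix\|:x\in C_0,\ i\ge n\}.$$
By (1.1),
$$\|T^ku-T^ku'\|^2\le\|u-u'\|^2+2Da_k\quad\forall u,u'\in\mathcal O.\tag{3.14}$$

**Theorem 3.2.** *Suppose that $v_n\to0$. For every $m\in\mathbb N$ and $\delta>0$, there is $N$ with the following property. For any $n_1,\dots,n_m\ge N$, there are a Hilbert space $K\supset H$, a nonexpansive $S:K\to K$ with bounded orbits, and $J:C_0\to K$ such that*
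$$\|T^{n_i}x-S^{n_i}Jx\|\le\delta\quad\forall x\in C_0,\ i=1,\dots,m .$$

*Proof.* **Step 1** (two-sided orbits). Apply Lemma 2.2 to one orbit starting in $C_0$, and translate so that $z=0$. By (3.14), every $u\in\mathcal O$ satisfies $\|u\|\le D$ and $\|T^ku\|^2\le\|u\|^2+2Da_k$. Let
$$\epsilon_N=2D\sup_{k\ge1}\min\{a_k,2kv_N\}.$$
Since $a_k\to0$ and $v_N\to0$, we have $\epsilon_N\to0$.

For $x\in C_0$, put $X_ix=T^ix$ when $i\ge N$. For all integers $i<N$, put $X_ix=De_{x,i}$, where $\{e_{x,i}\}$ is an orthonormal family orthogonal to $H$ in a larger space $H_1$. Then, for all $i,j\in\mathbb Z$ and $k\ge0$,
$$\begin{aligned}
\|X_{i+k}x\|^2&\le\|X_ix\|^2+\epsilon_N,\\
\|X_{i+k}x-X_{j+k}y\|^2&\le\|X_ix-X_jy\|^2+\epsilon_N .
\end{aligned}\tag{3.15}$$
For indices at least $N$, this follows from the estimates above and from $\|T^{i+k}x-T^ix\|\le kv_N$. The remaining cases hold because the new points have the greatest possible norm $D$, and the squared distance is

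- $2D^2$ between two distinct new points;
- $D^2+\|X_jy\|^2$ between a new point and an old point $X_jy$;
- at most $D^2$ between two old points.

**Step 2** (a Følner set of bounded size). Fix $0<\eta<1$ with $D\sqrt{2\eta}\le\delta/2$. Choose $r_0$ with $(1-\eta)^{r_0}(2r_0+1)^m<1$. Let
$$Q_r=\Big\{\sum_{i=1}^mk_in_i:k_i\in\mathbb Z,\ |k_i|\le r\Big\}.$$
Since $|Q_0|=1$ and $|Q_r|\le(2r+1)^m$, some $1\le r\le r_0$ satisfies $|Q_{r-1}|\ge(1-\eta)|Q_r|$. Put $Q=Q_r$. As $n_i+Q_{r-1}\subset Q\cap(n_i+Q)$, we get
$$|Q\,\triangle\,(n_i+Q)|\le2\eta|Q|.\tag{3.16}$$
The set $P=\bigcup_i(n_i+Q)$ has at most $m(2r_0+1)^m$ elements. This bound does not depend on $N$ or on $n_1,\dots,n_m$.

**Step 3** (the nonexpansive orbit). For $b\in\mathbb Z$, let $\pi(b)$ be the largest element of $P$ not exceeding $b$, or $\min P$ if there is none. Then $\pi$ is nondecreasing, fixes each point of $P$, and has at most $|P|$ jumps. Define $Y_nx\in\ell_2(\mathbb Z;H_1)$ by
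$$(Y_nx)(b)=\begin{cases}|Q|^{-1/2}X_{n-b+\pi(b)}x,&b\in n+Q,\\0,&\text{otherwise.}\end{cases}$$

Compare coordinate $b$ of $Y_ix-Y_jy$ with coordinate $b+1$ of $Y_{i+1}x-Y_{j+1}y$. The same terms occur, with their subscripts increased by $\pi(b+1)-\pi(b)\ge0$. By (3.15), inequality (2.1) holds with
$$\omega_n=\frac{\epsilon_N}{|Q|}\,\big|\{b\in n+Q:\pi(b+1)\ne\pi(b)\}\big|,\qquad\sum_n\omega_n\le\epsilon_N|P| .$$
Take $S$ and $J$ from Lemma 2.3. Since $\|Y_nx\|\le D$, the orbits of $S$ are bounded.

Identify $u\in H$ with $|Q|^{-1/2}\mathbf 1_Q\,u$. Because $\pi$ fixes $n_i+Q$, we have $Y_{n_i}x=|Q|^{-1/2}\mathbf 1_{n_i+Q}\,T^{n_i}x$. By (3.16),
$$\|T^{n_i}x-S^{n_i}Jx\|\le D\sqrt{2\eta}+\sqrt{\epsilon_Nm(2r_0+1)^m}.$$
This is at most $\delta$ when $N$ is large. □

**Theorem 3.3.** *Suppose that there are integers $0=N_0<N_1<N_2<\cdots$ such that*
$$\sum_k2^kv_{N_k}<\infty,\qquad\sum_k2^{-k}N_{k+1}\,a_{2^k}<\infty.\tag{3.17}$$
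*Then there are a Hilbert space $K\supset H$, a nonexpansive $S:K\to K$ and $J:C_0\to K$ such that*
$$\lim_{n\to\infty}\sup_{x\in C_0}\|T^nx-S^nJx\|=0 .$$
*Condition (3.17) holds if $a_n=O(n^{-p})$ and $v_n=O(n^{-\gamma})$, where $p>0$ and $\gamma(1+p)>1$.*

*Proof.* Let $\tau_0,\tau_1,\dots$ be independent random variables on a probability space $\Omega$, with $\tau_k$ uniform on $\{0,\dots,2^k-1\}$. Identify $H$ with the constants in $L^2(\Omega;H)$, and define
$$Y_n^kx=T^{\,n+\tau_0+\dots+\tau_k}x .$$
For $N_k\le n<N_{k+1}$, put $k(n)=k$ and $Y_n=Y_n^k$. Then
$$\|Y_nx-T^nx\|\le2^{k(n)+1}v_{N_{k(n)}}\longrightarrow0.\tag{3.18}$$

Let $i\le j$, $k=k(i)$ and $l=k(j)$. Both $Y_i^k$ and $Y_j^l$ contain the shift $\tau_k$. Fix the other shifts and average over $\tau_k$. The sum telescopes, and (3.14) gives
$$\|Y^k_{i+1}x-Y^l_{j+1}y\|^2-\|Y_i^kx-Y_j^ly\|^2\le2D\,2^{-k}a_{2^k}.$$

The vector $Y_{n+1}x$ differs from $Y^{k(n)}_{n+1}x$ only when $n+1=N_{k(n)+1}$. In that case the difference has norm at most $2^{k(n)+1}v_{n+1}$. All distances involved are at most $D$, so (2.1) holds with
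$$\omega_n=2D\Big(2^{-k(n)}a_{2^{k(n)}}+2^{k(n)+1}v_{n+1}\mathbf 1_{\{n+1=N_{k(n)+1}\}}\Big).$$
By (3.17), $\sum\omega_n<\infty$. Lemma 2.3 and (3.18) give the conclusion.

For the last assertion, choose $\max\{1,1/\gamma\}<\lambda<1+p$ and take $N_k=\lceil2^{\lambda k}\rceil$ for $k\ge1$. □

Together, Theorems 3.1 and 3.3 determine the critical size of the steps.

**Corollary 3.4.** *For $\gamma>0$, the following are equivalent:*

(a) *whenever $T$ is nearly nonexpansive in a Hilbert space with $a_n=O(n^{-p})$ for some $p>0$, and $\{T^nx\}$ is bounded with steps $O(n^{-\gamma})$, there is a nonexpansive orbit $\{S^ny\}$ in a possibly larger Hilbert space with $\|T^nx-S^ny\|\to0$;*

(b) *$\gamma\ge1$.*

*Proof.* If $\gamma\ge1$, apply Theorem 3.3 with $C_0=\{x\}$. If $\gamma<1$, take $T$ and $x$ from Theorem 3.1. An orbit as in (a) would be bounded and would satisfy $\liminf\langle T^nx,S^ny\rangle\ge(1-\varepsilon)^2$, contrary to (3.2). □

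**Remark 3.5.** We do not determine the critical $\gamma$ for a fixed $p$. In particular, we leave open whether $\sum a_n<\infty$ and asymptotic regularity without a rate suffice. Also, Theorem 3.1 excludes approximation in norm, not a change of variables: on an invariant set containing its range, $T$ is bi-Lipschitz conjugate to $R$.

## 4. Application

Many convergence theorems assume that $\sum(k_n-1)<\infty$ or $\sum a_n<\infty$. One might hope to arrange this by passing to another mapping whose iterates are asymptotically the same. The next result shows that this is impossible in general, although each iterate can be corrected separately.

**Theorem 4.1.** *Let $B$, $T$ and $x$ be given by Theorem 3.1 with $q=1$.*

(a) *There are nonexpansive mappings $S_n:B\to B$ with $\mathfrak D_B(T^n,S_n)\le\varepsilon$ for all $n$ and $\mathfrak D_B(T^n,S_n)\to0$.*

(b) *If $S:B\to B$ is nearly nonexpansive with respect to a summable sequence, then*
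$$\limsup_{n\to\infty}\mathfrak D_B(T^n,S^n)\ge1-\varepsilon .$$

(c) *The sequence $\{T^nx\}$ is not an almost-orbit of any nonexpansive self-mapping of a subset of a Hilbert space containing $H$.*

*Proof.* For (a), take $S_n=k_n^{-1}T^n$.

Properties (c) and (d) of Theorem 3.1 show that every bounded sequence satisfying (3.1) has
$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\|T^nx-y_n\|^2\ge(1-\varepsilon)^2.\tag{4.1}$$

For (b), let $\{a'_n\}$ be the summable sequence. Since $S^n=S^mS^{n-m}$, the additive constant of $S^n$ is at most $a'_m+a'_{n-m}$ for $0<m<n$. Averaging over $m$ shows that it is $O(1/n)$. So (4.1) applies to $y_n=S^nx$.

For (c), suppose that (1.2) holds with $x_n=T^nx$. For large $n_0$, the sequence $y_n=S^{n-n_0}T^{n_0}x$, $n\ge n_0$, stays within $(1-\varepsilon)/2$ of $T^nx$. It is bounded and satisfies (3.1), which contradicts (4.1). □

The bound in (b) is nearly the largest possible, because the zero mapping has deviation at most $1$.

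## 5. Example

Without asymptotic regularity, Theorem 3.2 fails for $m=4$, even when $a_n=0$ for all $n\ge2$.

**Example 5.1.** Define a symmetric matrix $(g_{ij})_{i,j\ge1}$ by $g_{ii}=2$ and, for $h\ge1$,
$$g_{i,i+h}=\begin{cases}2/3,&h\in\{10,10^2,\dots\}\text{ and }i\in\{h-2\}\cup[h,2h],\\[2pt] i/(i+h),&\text{otherwise.}\end{cases}$$
It is the sum of the positive semidefinite matrix $(e^{-|\log i-\log j|})$, the identity, and a symmetric matrix with at most two nonzero entries per row, each in $[0,2/9]$. Hence it is the Gram matrix of distinct vectors $x_i\in\ell_2$.

Let $C=\{x_i:i\ge1\}$ and $Tx_i=x_{i+1}$. For $k\ge1$, we have $g_{i+k,i+k+h}\ge g_{i,i+h}$ except when $k=1$, $i=h-2$ and $h\in\{10,10^2,\dots\}$. So $T^k$ is nonexpansive for every $k\ge2$, and $T$ is nearly nonexpansive. However, for those $h$,
$$\|x_{h-2}-x_{2h-2}\|=\sqrt{8/3},\qquad\|x_{h-1}-x_{2h-1}\|>\sqrt3 .$$
Since $\sqrt3-\sqrt{8/3}>4/50$, no nonexpansive orbit $\{y_n\}$ satisfies $\|x_n-y_n\|\le1/50$ at all four times $h-2$, $h-1$, $2h-2$ and $2h-1$, however large $h$ is.
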